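# A sharp Hausdorff dimension in the optimality system for elliptic hemivariational inequalities with jumps

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider optimal control problems for the inclusion $-\Delta y+\overline\partial j(y)\ni f+Bu$ in dimension $N\ge2$. The law $j'$ is relaxed monotone, satisfies the usual smallness and growth conditions, and may jump upwards. The loads belong to $L^q$, $2\le q<\infty$. We prove that every adjoint state obtained by mollifying the law vanishes at the critical points of the state on the free boundary of each jump, except on a set of zero Hausdorff measure of dimension $N-2q/(q+1)$. No regularity of the free boundary is assumed, and control constraints are allowed. If the controls have dense range and the control cost is differentiable, sign conditions hold in the same sense. We then construct examples showing that the dimension, which is $N-4/3$ for square integrable loads, cannot be lowered. In these examples the free boundary is smooth and the solution mapping is Fréchet differentiable at the optimal load, yet the adjoint equation contains a measure carried by a fractal set.

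**Keywords:** Hemivariational inequality, optimality system, adjoint state, Hausdorff measure

**AMS Subject Classifications** 49K20, 49J40, 35R35, 28A78

## 1. Introduction

First order conditions for the control of variational inequalities are usually obtained by regularizing the state system or by differentiating its solution mapping; see, e.g., [1–4]. In this paper, we ask how precise such conditions can be made when the nonlinearity has jumps. The problem, called (OP), is the following.

Minimize the functional

$$G(y,u)=g(y)+h(u) \tag{1.1}$$

over $(y,u)\in H_0^1(\Omega)\times U$, subject to

$$\text{(HVI)}\quad\begin{cases}-\Delta y+\eta=f+Bu,\quad \eta\in\overline\partial j(y)&\text{in }\Omega,\\ y=0&\text{on }\partial\Omega.\end{cases} \tag{1.2}$$

Here $\Omega\subset\mathbb R^N$, $N\ge2$, is a bounded smooth domain, $j(s)=\int_0^s\beta(\tau)d\tau$, and $\overline\partial$ is the Clarke gradient. The function $\beta(s)+ms$ is nondecreasing for some $m$ below the first Dirichlet eigenvalue. The load $f+Bu$ belongs to $L^q(\Omega)$ with $2\le q<\infty$. The full hypotheses are listed in Section 3.

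Peng and Kunisch [5] studied a class of variational-hemivariational inequalities containing (1.2). They replace $\beta$ by a mollification $\beta_\varepsilon$ and show that an optimal pair $(y^*,u^*)$ satisfies

$$-\Delta p^*+\zeta\in\overline\partial g(y^*),\qquad B^*p^*+\partial h(u^*)\ni0, \tag{1.3}$$

where $\zeta$ is a weak limit of $\beta_\varepsilon'(y_\varepsilon)p_\varepsilon$. They describe this limit further for obstacle problems with a locally Lipschitz law, and ask in [5, Remark 4.7] whether $\zeta$ can be improved under suitable conditions.

We address this question for laws with jumps. Where $\nabla y^*\neq0$, the limit obeys a chain rule. The difficulty lies at the points of the free boundary where $\nabla y^*=0$. There we prove that

$$p^*=0\quad\mathcal H^{d_q}\text{-a.e.},\qquad d_q=N-\frac{2q}{q+1}. \tag{1.4}$$

We also prove the matching lower bound: for every $d\in(N-2,d_q)$, condition (1.4) can fail on a set of positive $\mathcal H^d$-measure. More precisely, let $\mu$ be any Ahlfors $d$-regular measure whose support $K\subset\Omega$ lies in a hyperplane. For a law with one unit jump, we construct a problem with a smooth free boundary $\Gamma\supset K$ such that $\nabla y^*=0$ on $K$ and

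$$\zeta=\frac{p^*}{|\nabla y^*|}\,\mathcal H^{N-1}\llcorner(\Gamma\setminus K)+p^*\mu,\qquad p^*>0\quad\mu\text{-a.e.} \tag{1.5}$$

This happens for a quadratic tracking cost with box constraints. It also happens for an unconstrained problem with a convex $C^1$ cost. In the latter case (1.3) has only one solution, so no other regularization can remove the last term in (1.5).

We now comment on earlier work. For the obstacle problem with unconstrained distributed controls, Mignot [3] and Mignot and Puel [4] obtained conditions on the adjoint state that hold outside a set of capacity zero. Such a set has dimension at most $N-2$, and our examples show that this precision is unattainable for a finite jump with loads in $L^q$. For inequalities of the second kind, regularization yields complementarity conditions almost everywhere in the Lebesgue sense; see [1, 6]. These say nothing on a free boundary of measure zero. De los Reyes and Meyer [7] proved strong stationarity under assumptions on the active set.

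The closest work is that of Christof and Meyer [8]; see also [9]. They computed the directional derivative of the solution mapping, including the surface term with weight $1/|\nabla y^*|$, under structural assumptions on the level set and on the critical points in it. We make no such assumptions, and (1.5) shows that a further term can occur without them. The relevant dual sets are not polyhedric [10], so the method of [3] does not apply directly. Certain continuous non-Lipschitz laws are treated in [11]. Extra measures in limit equations go back to Cioranescu and Murat [12], and Rauls and Wachsmuth [13] found them in limits of derivatives for the obstacle problem. In our examples the measure $\mu$ belongs to the derivative itself.

The paper is arranged as follows. Section 2 collects facts on Hausdorff measures and Sobolev functions. Section 3 recalls the approximation and proves the chain rule (Theorem 3.4). The conditions on the critical set are derived in Section 4 (Theorems 4.1, 4.3). The last section contains the examples (Theorem 5.4).

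## 2. Preliminaries

Let $V=H_0^1(\Omega)$ with norm $\|\nabla v\|_{L^2}$, and let $H=L^2(\Omega)$. We write $\langle\cdot,\cdot\rangle$ for the pairing of $V^*$ and $V$, and $(\cdot,\cdot)$ for the integral of a product. The mean of $v$ over the ball $B_r(x)$ is $[v]_{x,r}$, and $\mathcal H^d$ is the Hausdorff measure. The constant $C$ may change between occurrences. We fix $2\le q<\infty$ and put

$$k_q=\frac{2q}{q+1},\qquad d_q=N-k_q.$$

Thus $1<k_q<2$ and $k_q/q=2-k_q$.

We use the following standard facts; see [14, 15] for (P1) and (P2), [16, Theorem 8.8] for (P3), and [17, Chapter 7] for (P4).

**(P1)** If $v\in H^1_{\rm loc}$ and $d>N-2$, then $\mathcal H^d$-a.e. point is a Lebesgue point of $v$. Pointwise values always mean Lebesgue values.

**(P2)** Let $0<d<N$, let $\pi$ be a finite measure and let $v\in L^1$. For $\mathcal H^d$-a.e. $x$, we have $\pi(B_r(x))=O(r^d)$ and $\int_{B_r(x)}|v|=o(r^d)$ as $r\to0$.

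**(P3)** A Borel set $E$ with $\mathcal H^d(E)>0$ contains the compact support of a nonzero measure $\sigma$ such that $\sigma(B_r(x))\le r^d$ for all $x$ and $r$.

**(P4)** If a compactly supported measure satisfies $\sigma(B_r(x))\le Cr^d$ for all $x,r$ and some $d>N-2$, then $H^1(\mathbb R^N)$ maps continuously into $L^2(\sigma)$. In particular, $\sigma\in H^{-1}(\mathbb R^N)$.

**Lemma 2.1.** *Let $v\in W^{2,q}(\Omega)$ and $\psi\in L^q(\Omega)$. For $\mathcal H^{d_q}$-a.e. $x\in\Omega$ the following hold as $r\to0$.*

(i) $[|\psi|]_{x,r}=o(r^{k_q-2})$.

(ii) *If $[|\nabla v|]_{x,r}\to0$, then $[|\nabla v|]_{x,r}=o(r^{k_q-1})$.*

(iii) *If $[|v|+|\nabla v|]_{x,r}\to0$, then $[|v|]_{x,r}=o(r^{k_q})$.*

*Proof.* Hölder's inequality and (P2) give $[|\psi|]_{x,r}=o(r^{-k_q/q})$, which is (i). If $z\in W^{1,1}$ and $[|z|]_{x,r}\to0$, then Poincaré's inequality on the balls of radii $2^{-i}r$ gives

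$$[|z|]_{x,r}\le C\sum_{i\ge0}2^{-i}r\,[|\nabla z|]_{x,2^{-i}r}.$$

Apply (i) to $|\nabla^2v|$, and use this estimate first for $z=\nabla v$ and then for $z=v$. The series converge because $k_q>1$. □

**Definition 2.2.** *A measure $\mu$ on $\mathbb R^n$ with nonempty compact support $K$ is $d$-regular if $C^{-1}r^d\le\mu(B_r(x))\le Cr^d$ for all $x\in K$ and $0<r\le1$.*

Such a measure is comparable to $\mathcal H^d\llcorner K$. Products of self-similar Cantor sets provide examples for every $0<d<n$. Counting the points of a maximal $r$-separated subset of $K$ gives

$$\big|\{x'\in B_s(x):\operatorname{dist}(x',K)\le r\}\big|\le Cs^dr^{n-d},\qquad x\in\mathbb R^n,\ 0<r\le s\le1. \tag{2.1}$$

## 3. Approximation results and a chain rule for the multiplier

Let $\Lambda_1$ be the first Dirichlet eigenvalue of $-\Delta$. The following hypotheses are assumed throughout.

**H($\beta$)** The function $\beta(s)+ms$ is nondecreasing for some $0<m<\Lambda_1$. Moreover, $|\beta(s)-\beta(s')|\le C$ for $|s-s'|\le1$, and $s\beta(s)\ge-C(1+|s|^\alpha)$ for some $1\le\alpha<2$.

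**H($B$)** The space $U$ is a reflexive Banach space, $B:U\to L^q(\Omega)$ is linear and bounded, and $f\in L^q(\Omega)$.

**H($g$)** The functional $g:H\to\mathbb R$ is Lipschitz on bounded sets and has a continuous affine minorant.

**H($h$)** The functional $h:U\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous, and $h(u)/\|u\|_U\to\infty$ as $\|u\|_U\to\infty$.

We have $\overline\partial j(s)=[\beta(s-),\beta(s+)]$. For each load $F\in V^*$, the inclusion in (1.2) is the optimality condition of a strongly convex functional. We denote its unique solution by $S(F)$.

Fix a point $s_0$ with $\kappa:=\beta(s_0+)-\beta(s_0-)>0$. If $\beta$ has several jumps, our results apply to each of them. To a solution $(y,\eta)$ we associate the *phase function*

$$\lambda=\begin{cases}1&\text{where }y>s_0,\\ (\eta-\beta(s_0-))/\kappa&\text{where }y=s_0,\\ 0&\text{where }y<s_0.\end{cases} \tag{3.1}$$

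Let $\Theta$ be the characteristic function of $(0,\infty)$. For $s\ne s_0$ we can write

$$\beta(s)=b(s)-ms+\kappa\Theta(s-s_0), \tag{3.2}$$

with $b$ nondecreasing and continuous at $s_0$. Then $\eta+my-\kappa\lambda\in[b(y-),b(y+)]$. Subtracting the equations for two loads $F,\tilde F$, we obtain

$$c_0\|\tilde y-y\|_V^2+\kappa\int_\Omega(\tilde\lambda-\lambda)(\tilde y-y)\,dx\le\langle\tilde F-F,\tilde y-y\rangle,\qquad c_0=1-\frac m{\Lambda_1}. \tag{3.3}$$

The integrand is nonnegative. In particular, $S:V^*\to V$ is Lipschitz continuous.

Let $\rho$ be the standard mollifier, which is even, supported in $[-1,1]$ and positive on $(-1,1)$. Put $\rho_\varepsilon=\varepsilon^{-1}\rho(\cdot/\varepsilon)$, $\beta_\varepsilon=\rho_\varepsilon*\beta$ and $\Theta_\varepsilon=\rho_\varepsilon*\Theta$.

**Definition 3.1.** *Let $(y^*,u^*)$ be an optimal pair of (OP). A solution $(p^*,\zeta)\in V\times V^*$ of (1.3) is a limiting multiplier if, along a sequence $\varepsilon\to0$, there are $u_\varepsilon\in U$, $w_\varepsilon\in H$ and $y_\varepsilon,p_\varepsilon\in V$ such that*

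$$-\Delta y_\varepsilon+\beta_\varepsilon(y_\varepsilon)=f+Bu_\varepsilon,\qquad-\Delta p_\varepsilon+\beta_\varepsilon'(y_\varepsilon)p_\varepsilon=w_\varepsilon, \tag{3.4}$$

*where $u_\varepsilon\to u^*$ in $U$, $(y_\varepsilon,p_\varepsilon)\to(y^*,p^*)$ weakly in $V\times V$, and $w_\varepsilon\to w:=-\Delta p^*+\zeta$ weakly in $H$.*

**Theorem 3.2** ([5, Theorems 4.5, 4.6]). *Under the above hypotheses, every optimal pair has a limiting multiplier.*

In the rest of this section and in Section 4, $(p^*,\zeta)$ is an arbitrary limiting multiplier, and $\eta,\lambda$ belong to the state $y^*$. We set

$$\lambda_\varepsilon=\Theta_\varepsilon(y_\varepsilon-s_0),\qquad c_\varepsilon=\rho_\varepsilon(y_\varepsilon-s_0),$$

so that $\nabla\lambda_\varepsilon=c_\varepsilon\nabla y_\varepsilon$.

**Lemma 3.3.** *We have $y_\varepsilon\to y^*$ weakly in $W^{2,q}(\Omega)$, $\lambda_\varepsilon\to\lambda$ weakly star in $L^\infty(\Omega)$, and*

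$$\int_\Omega\big(|\nabla p_\varepsilon|^2+c_\varepsilon p_\varepsilon^2\big)dx\le C. \tag{3.5}$$

*Proof.* Since $|\beta_\varepsilon(s)|\le C(1+|s|)$, finitely many applications of elliptic regularity and the Sobolev embedding bound $y_\varepsilon$ in $W^{2,q}(\Omega)$. This gives the first assertion. By (3.4), it also gives $\beta_\varepsilon(y_\varepsilon)\to\eta$ weakly in $H$.

To identify the weak limits of $\lambda_\varepsilon$, we may assume $y_\varepsilon\to y^*$ a.e. Then $\lambda_\varepsilon\to\lambda$ a.e. on $\{y^*\ne s_0\}$. On $\{y^*=s_0\}$, the functions

$$\beta_\varepsilon(y_\varepsilon)-\kappa\lambda_\varepsilon=(\rho_\varepsilon*b)(y_\varepsilon)-my_\varepsilon$$

are bounded in $L^2$ and converge a.e. to $\beta(s_0-)$. Hence the weak limit is again given by (3.1).

Finally, (3.2) implies $\beta_\varepsilon'(y_\varepsilon)\ge\kappa c_\varepsilon-m$. Testing the second equation in (3.4) with $p_\varepsilon$ yields (3.5). □

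The next identity is of the kind obtained from inner variations. It is the weak form of $\zeta\nabla y^*=p^*\nabla\eta$.

**Theorem 3.4.** *For all $\xi\in C_c^\infty(\Omega;\mathbb R^N)$,*

$$\langle\zeta,\xi\cdot\nabla y^*\rangle=-\int_\Omega\eta\operatorname{div}(p^*\xi)\,dx. \tag{3.6}$$

*If $q>N$, then $y^*\in C^1(\overline\Omega)$, and for all $v\in C_c^\infty(\Omega\cap\{\nabla y^*\ne0\})$,*

$$\langle\zeta,v\rangle=\int_{\mathbb R}\int_{\{y^*=s\}}\frac{p^*v}{|\nabla y^*|}\,d\mathcal H^{N-1}\,d\beta(s). \tag{3.7}$$

*Proof.* For $y\in H^2(\Omega)$ and $p\in V$, integration by parts and density give

$$Q(y,p):=\int_\Omega\big(\nabla p\cdot\nabla(\xi\cdot\nabla y)-\Delta y\operatorname{div}(p\xi)\big)dx=\sum_{i,l}\int_\Omega\partial_l\xi_i\,(\partial_lp\,\partial_iy-p\,\partial_{il}y)\,dx.$$

The ordinary chain rule gives $(\beta_\varepsilon'(y_\varepsilon)p_\varepsilon,\xi\cdot\nabla y_\varepsilon)=-(\beta_\varepsilon(y_\varepsilon),\operatorname{div}(p_\varepsilon\xi))$. By (3.4), this is equivalent to

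$$(w_\varepsilon,\xi\cdot\nabla y_\varepsilon)+(f+Bu_\varepsilon,\operatorname{div}(p_\varepsilon\xi))=Q(y_\varepsilon,p_\varepsilon).$$

With the second expression for $Q$, every term pairs a strongly convergent sequence in $L^2$ with a weakly convergent one. We pass to the limit and substitute $w=-\Delta p^*+\zeta$ and $f+Bu^*=-\Delta y^*+\eta$. This proves (3.6).

If $q>N$, multiplication is continuous from $W^{1,q}\times H^1$ to $H^1$. Hence (3.6) extends to $\xi=v\nabla y^*/|\nabla y^*|^2$. Almost everywhere on the support of $v$ we have $\eta=\text{const}+\int_I\Theta(y^*-s)\,d\beta(s)$ for a bounded interval $I$. Fubini's theorem and the divergence theorem on $\{y^*>s\}$ give (3.7). □

## 4. Necessary optimality conditions on the critical set

We define the critical set and the free boundary by

$$Z=\{x\in\Omega:[|\nabla y^*|]_{x,r}\to0\},\qquad\mathcal F=\{x\in\Omega:[\lambda]_{x,r}\text{ converges neither to }0\text{ nor to }1\},$$

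the limits being taken as $r\to0$. If $\{y^*=s_0\}$ has measure zero, then $\mathcal F$ is the measure theoretic boundary of $\{y^*>s_0\}$ in $\Omega$.

**Theorem 4.1.** *Assume H($\beta$), H($B$), H($g$) and H($h$). Then every limiting multiplier satisfies*

$$p^*=0\quad\mathcal H^{d_q}\text{-a.e. on }Z\cap\mathcal F. \tag{4.1}$$

*Proof.* By Lemma 3.3, we may assume that $|\Delta y_\varepsilon|\to\psi$ weakly in $L^q(\Omega)$ and that $(|\nabla p_\varepsilon|^2+c_\varepsilon p_\varepsilon^2)dx$ converges weakly star to a finite measure $\pi$. We first verify two claims. The use of Cauchy's inequality in the first is familiar from the theory of phase transitions [18].

**Claim 1:** We have $\lambda_\varepsilon p_\varepsilon\to\lambda p^*$ in $L^1_{\rm loc}(\Omega)$. Moreover, if $B_{2r}(x)\Subset\Omega$, then

$$\Big[\big|\lambda p^*-[\lambda p^*]_{x,r}\big|\Big]_{x,r}^2\le C\,\frac{\pi(B_{2r}(x))}{r^{N-2}}\,E(x,r), \tag{4.2}$$

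where $E(x,r)=1+[\psi]_{x,2r}+r^{-1}[|\nabla y^*|]_{x,2r}$.

Choose $\chi\in C_c^\infty(B_{2r}(x))$ with $0\le\chi\le1$, $\chi=1$ on $B_r(x)$ and $|\nabla\chi|\le2/r$. Since $0\le\lambda_\varepsilon\le1$,

$$\int\chi c_\varepsilon|\nabla y_\varepsilon|^2=\int\chi\nabla\lambda_\varepsilon\cdot\nabla y_\varepsilon=-\int\lambda_\varepsilon\operatorname{div}(\chi\nabla y_\varepsilon)\le\int_{B_{2r}(x)}\Big(|\Delta y_\varepsilon|+\frac2r|\nabla y_\varepsilon|\Big).$$

The limit of the right-hand side is at most $Cr^NE(x,r)$. Now

$$\nabla(\lambda_\varepsilon p_\varepsilon)=\lambda_\varepsilon\nabla p_\varepsilon+\big(c_\varepsilon^{1/2}p_\varepsilon\big)\big(c_\varepsilon^{1/2}\nabla y_\varepsilon\big),$$

so Cauchy's inequality gives

$$\limsup_{\varepsilon\to0}\int_{B_r(x)}|\nabla(\lambda_\varepsilon p_\varepsilon)|\le C\,\pi(B_{2r}(x))^{1/2}\big(r^NE(x,r)\big)^{1/2}.$$

Thus $\lambda_\varepsilon p_\varepsilon$ is relatively compact in $L^1_{\rm loc}$. Its weak limit is $\lambda p^*$, because $p_\varepsilon\to p^*$ in $H$. Passing to the limit in Poincaré's inequality proves (4.2).

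**Claim 2:** We have $\lambda(1-\lambda)p^*=0$ a.e. in $\Omega$.

By Claim 1, along a subsequence, $p_\varepsilon\to p^*$ and $\lambda_\varepsilon\to\lambda$ a.e. on $\{p^*\ne0\}$. Consider such a point at which $0<\lambda<1$. Since $\lambda_\varepsilon=\Theta_1((y_\varepsilon-s_0)/\varepsilon)$, the quotient $(y_\varepsilon-s_0)/\varepsilon$ converges there to a point of $(-1,1)$. Consequently $c_\varepsilon p_\varepsilon^2\to\infty$. By (3.5) and Fatou's lemma, these points form a null set.

We now complete the proof. By (P1), (P2) and Lemma 2.1, $\mathcal H^{d_q}$-a.e. $x\in Z$ is a Lebesgue point of $p^*$ at which

$$r^{2-N}\pi(B_{2r}(x))=O(r^{2-k_q}),\qquad E(x,r)=o(r^{k_q-2}).$$

At such a point the right-hand side of (4.2) tends to zero. Suppose that $p^*(x)\ne0$. Since $[|p^*-p^*(x)|]_{x,r}\to0$, the two claims imply

$$\big[|\lambda-[\lambda]_{x,r}|\big]_{x,r}\to0,\qquad[\lambda(1-\lambda)]_{x,r}\to0.$$

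It follows that $[\lambda]_{x,r}(1-[\lambda]_{x,r})\to0$. As $[\lambda]_{x,r}$ is continuous in $r$, it converges to $0$ or to $1$. Hence $x\notin\mathcal F$. □

**Remark 4.2.** *If $f\in L^\infty(\Omega)$ and $B$ is bounded into $L^\infty(\Omega)$, the theorem applies for every $q$. The exceptional set then has dimension at most $N-2$.*

*The proof uses only the conclusions of Lemma 3.3 and the weak convergence of $p_\varepsilon$. Adding an obstacle and penalizing it as in [5, Section 5] contributes a nonnegative potential to the adjoint equation, which preserves (3.5). Thus (4.1) remains true whenever the penalized states are bounded in $W^{2,q}(\Omega)$, with $\eta$ taken as a weak limit of $\beta_\varepsilon(y_\varepsilon)$. For $q=2$, compare [5, Lemma 5.3].*

Next we consider all critical points on the level of the jump. Put

$$Z_0=\{x\in Z:[|y^*-s_0|]_{x,r}\to0\},$$

$$Z^+=\{x\in Z_0:\limsup_{r\to0}\,[\lambda]_{x,r}>0\},\qquad Z^-=\{x\in Z_0:\liminf_{r\to0}\,[\lambda]_{x,r}<1\}.$$

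Then $Z_0=Z^+\cup Z^-$. The following proof uses the density of the controls as in [3], but requires no differentiability of $S$.

**Theorem 4.3.** *In addition to the hypotheses of Theorem 4.1, assume that $B(U)$ is dense in $V^*$ and that $h$ is Gâteaux differentiable at $u^*$. Then*

$$p^*\ge0\quad\mathcal H^{d_q}\text{-a.e. on }Z^+,\qquad p^*\le0\quad\mathcal H^{d_q}\text{-a.e. on }Z^-.$$

*Proof.* Suppose that the second assertion fails. By Theorem 4.1 and Lemma 2.1, the Borel set of points with

$$p^*(x)>0,\qquad[\lambda]_{x,r}\to0,\qquad r^{-k_q}[|y^*-s_0|]_{x,r}\to0 \tag{4.3}$$

has positive $\mathcal H^{d_q}$-measure. Let $\sigma$ be a measure on this set given by (P3). By Egorov's theorem, we may restrict $\sigma$ so that both limits in (4.3) are uniform on its support. Put $\sigma_r(x)=\sigma(B_r(x))/|B_r|$. Then

$$0\le\sigma_r\le Cr^{-k_q},\qquad\int\sigma_r\phi\,dx=\int[\phi]_{x,r}\,d\sigma(x)\quad\text{for }\phi\in L^1.$$

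Since $\sigma_r$ is the convolution of $\sigma$ with an approximate identity, (P4) gives $\sigma_r\to\sigma$ in $V^*$.

Fix $v\in U$. For $t>0$, let $y_t$ be the state for the control $u^*+tv$, let $\lambda_t$ be its phase function, and set $z_t=(y_t-y^*)/t$. By (3.3),

$$c_0\|z_t\|_V^2+\frac\kappa t\int_\Omega(\lambda_t-\lambda)z_t\,dx\le\langle Bv,z_t\rangle\le C. \tag{4.4}$$

Along a sequence $t\to0$, we have $z_t\to z$ weakly in $V$. We claim that $z\le0$ $\sigma$-a.e.

Where $z_t>|y^*-s_0|/t$, we have $y_t>s_0$ and $\lambda_t=1$. Therefore

$$(\lambda_t-\lambda)z_t\ge(1-\lambda)\Big(z_t-\frac{|y^*-s_0|}t\Big)^+\ge\min(z_t^+,1)-\lambda-\frac{|y^*-s_0|}t.$$

Given $\delta>0$, define $r$ by $t=\delta r^{k_q}$, so that $\sigma_r\le C\delta/t$. Multiplying by $\sigma_r$ and using (4.4), we find

$$\langle\sigma_r,\min(z_t^+,1)\rangle\le C\delta+\int\Big([\lambda]_{x,r}+\frac{[|y^*-s_0|]_{x,r}}{\delta r^{k_q}}\Big)d\sigma(x).$$

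The last integral tends to zero, and $\min(z_t^+,1)\to\min(z^+,1)$ weakly in $V$. Hence $\int\min(z^+,1)\,d\sigma\le C\delta$ for every $\delta>0$, which proves the claim.

From (4.4) we now get $c_0\|z\|_V^2\le\langle Bv,z\rangle\le\langle Bv-\sigma,z\rangle$. On the other hand, $h'(u^*)=-B^*p^*$ by (1.3). The optimality of $u^*$ and H($g$) therefore give

$$\langle Bv,p^*\rangle\le C\|z\|_H\le C\|Bv-\sigma\|_{V^*},$$

with constants independent of $v$. Letting $Bv\to\sigma$, we obtain $\int p^*d\sigma\le0$, contrary to (4.3).

For the first assertion, the same argument with $1-\lambda$ and $-z_t$ in place of $\lambda$ and $z_t$ gives $z\ge0$ $\sigma$-a.e. We then let $Bv\to-\sigma$. □

The next lemma turns any point of differentiability of $S$ into an optimal pair.

**Lemma 4.4.** *Suppose that $S:L^q(\Omega)\to H$ is Fréchet differentiable at $f$. Let $y^*=S(f)$, $w\in H$ and $p=S'(f)^*w$. Take $U=L^q(\Omega)$, $Bu=u$ and $g(y)=\frac12\|y-y^*+w\|_H^2$. Then there is a convex $h\in C^1(U)$ satisfying H($h$) such that $(y^*,0)$ is the only optimal pair. The only solution of (1.3) is $(p,w+\Delta p)$, and it is a limiting multiplier.*

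*Proof.* Since $S$ is Lipschitz continuous and differentiable at $f$, there is a continuous nondecreasing function $\omega$ with $\omega(0)=0$ such that

$$|(w,S(f+u)-y^*)-(p,u)|\le\omega(\|u\|_U)\|u\|_U\qquad\forall u\in U.$$

Set

$$h(u)=\tfrac12\|u\|_U^2+\int_0^{2\|u\|_U}\omega(s)\,ds-(p,u).$$

This functional is convex and superlinear. It is of class $C^1$ with $h'(0)=-p$, since the norm of $L^q$ is $C^1$ away from zero and $\omega(0)=0$. The integral is at least $\omega(\|u\|_U)\|u\|_U$. By the convexity of $g$,

$$G(S(f+u),u)\ge G(y^*,0)+\tfrac12\|u\|_U^2.$$

The system (1.3) now forces $p^*=p$ and $\zeta=w+\Delta p$. This pair is a limiting multiplier by Theorem 3.2. □

**Corollary 4.5.** *If $S:L^q(\Omega)\to H$ is Fréchet differentiable at $f$, then for every $w\in H$ the function $S'(f)^*w$ vanishes $\mathcal H^{d_q}$-a.e. on the set $Z_0$ of the state $S(f)$.*

*Proof.* Apply Lemma 4.4 and Theorem 4.3 to $w$ and to $-w$. □

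## 5. Optimal control problems with a fractal multiplier

In this section, we show that $d_q$ cannot be lowered in Theorem 4.1, Theorem 4.3 or Corollary 4.5. We take

$$\beta(s)=\Theta(s-1),\qquad s_0=1,$$

so that H($\beta$) holds and $\eta=\lambda$. Write $x=(x',x_N)$ and $n=N-1$, and identify $\mathbb R^n$ with $\{x_N=0\}$. We choose coordinates so that this hyperplane meets $\Omega$. Fix

$$N-2<d<d_q$$

and a $d$-regular measure $\mu$ on $\mathbb R^n$ with support $K\subset\Omega$. Note that $d<n$. Since $k_q<N-d<2$, we can choose $\gamma>0$ so small that $k:=N-d-\gamma$ satisfies

$$1+\gamma<k<2-2\gamma,\qquad q(2-k+3\gamma)<k. \tag{5.1}$$

We shall prescribe the level sets of the state as graphs $x_N=X(x',t)$. Their spacing $\partial_tX$ will approximate $\mu$ plus an integrable function. That function flattens the state near $K$ enough to keep its Hessian in $L^q$.

Let $D$ be the regularized distance to $K$ in $\mathbb R^n$ [19, Chapter VI]. It is smooth outside $K$, comparable to $\operatorname{dist}(\cdot,K)$, and satisfies $|\nabla^aD|\le CD^{1-a}$ for $a=1,2$. Summing (2.1) over dyadic values of $r$ gives

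$$\int_{B_s}D^{1-k}dx'\le Cs^{d+\gamma}\quad\text{for all balls }B_s\subset\mathbb R^n,\ s\le1. \tag{5.2}$$

For a kernel $\phi$ on $\mathbb R^n$, write $\phi_r=r^{-n}\phi(\cdot/r)$. Choose $0\le\phi\in C_c^\infty(B_1)$ with integral one and positive on $\overline B_{1/2}$. For a sufficiently large $L\ge4$,

$$\phi_r*\mu\ge L^{-1}\phi_{r/L}*\mu,\qquad0<r\le1. \tag{5.3}$$

Indeed, the right-hand side is at most $CL^{N-2-d}r^{d-n}$. Where it is nonzero, the distance to $K$ is at most $r/4$, so the left-hand side is at least $C^{-1}r^{d-n}$. Since $d>N-2$, (5.3) follows. Put

$$\Phi=\frac L{L-1}\int_{1/L}^1\phi_s\,ds,\qquad\Psi=\Phi-\frac1k\operatorname{div}(x'\Phi).$$

Both kernels belong to $C_c^\infty(B_1)$ and have integral one. By (5.3), the function $r\,\Phi_r*\mu=\frac L{L-1}\int_{r/L}^r\phi_s*\mu\,ds$ is nondecreasing in $r\in(0,1]$.

Let $O'\subset\mathbb R^n$ be an open ball containing $K$. For $x'\in O'$ and $|t|<1$, set

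$$r=|t|^{1/k},\qquad R=(D(x')^4+r^4)^{1/4},$$

and define $X(x',0)=0$ and

$$X(x',t)=tR^{1-k}+t\,(\Phi_r*\mu)(x'),\qquad t\ne0. \tag{5.4}$$

**Lemma 5.1.** *The equation $X(x',T(x))=x_N$ defines a function $T\in C^1(O)\cap W^{2,q}(O)$ on an open neighborhood $O$ of $O'$ in $\mathbb R^N$. It has the sign of $x_N$. Moreover, $\nabla T=0$ on $K$, $\partial_NT>0$ on $O\setminus K$, and $|\nabla T|=D^{k-1}$ on $O'\setminus K$.*

*Proof.* The function $R^4$ is of class $C^2$ because $k<2$. The second term of (5.4) vanishes unless $\operatorname{dist}(x',K)<r$. Hence $X$ is $C^2$ outside $K\times\{0\}$. Differentiation gives

$$\partial_tX=R^{1-k}\Big(1-\frac{k-1}k\,\frac{r^4}{R^4}\Big)+\Psi_r*\mu. \tag{5.5}$$

For $t>0$, the second term of (5.4) equals $r^{k-1}(r\,\Phi_r*\mu)$ and is nondecreasing. Thus $\Psi_r*\mu\ge0$. Together with (5.2), this yields

$$\partial_tX\ge\frac1kR^{1-k},\qquad\int_{O'}\partial_tX(x',t)\,dx'\le C. \tag{5.6}$$

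We next show that

$$|X|\le Cr^{1-\gamma},\qquad|\nabla_{x'}^a\partial_t^lX|\le CR^{1-a-kl-\gamma}\quad\text{for }a+l\le2. \tag{5.7}$$

We have $|t|\le R^k$ and $|\nabla_{x'}^a\partial_t^l(R^4)|\le CR^{4-a-kl}$. So the first term of (5.4) satisfies (5.7) even with $\gamma=0$, which suffices because $R$ is bounded. The corresponding derivative of the second term is bounded by

$$Cr^{k-a-kl}r^{d-n}=Cr^{1-a-kl-\gamma}.$$

On its support, $r$ and $R$ are comparable. This proves (5.7).

By (5.6) and (5.7), $X$ is continuous and strictly increasing in $t$. Therefore $(x',t)\mapsto(x',X(x',t))$ is a homeomorphism onto a bounded open set $O$. The function $T$ is continuous on $O$, has the sign of $x_N$, and is $C^2$ on $O\setminus K$. There,

$$\nabla T=\frac{(-\nabla_{x'}X,\,1)}{\partial_tX},\qquad|\nabla T|\le CR^{k-1-\gamma},$$

with $R$ evaluated at $(x',T(x))$. In particular, $\nabla T$ tends to zero at $K$, and $|\nabla T|=D^{k-1}$ on $O'\setminus K$. Differentiating $X(x',T(x))=x_N$ twice gives

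$$\partial_tX\,|\nabla^2T|\le C\big(|\nabla_{x'}^2X|+|\nabla_{x'}\partial_tX||\nabla T|+|\partial_t^2X||\nabla T|^2\big)\le CR^{-1-3\gamma}.$$

Hence $|\nabla^2T|\le CR^{k-2-3\gamma}\le C|T|^{-(2-k+3\gamma)/k}$. Changing variables and using (5.6) and (5.1), we obtain

$$\int_{O\setminus K}|\nabla^2T|^qdx\le C\int_{-1}^1|t|^{-q(2-k+3\gamma)/k}dt<\infty.$$

Finally, $\mathcal H^{N-1}(K)=0$, so almost every line parallel to a coordinate axis misses $K$. The derivatives computed on $O\setminus K$ are therefore weak derivatives on $O$. Thus $T\in W^{2,q}(O)$, and $T\in C^1(O)$ because its weak gradient is continuous. □

Choose $y_0\in C_c^\infty(\Omega)$ that equals $1+x_N$ on a neighborhood $O_1\Subset O\cap\Omega$ of $K$ and has $1$ as a regular value. The latter can be arranged by Sard's theorem and a small modification away from $K$. Let $\chi\in C_c^\infty(O_1)$ satisfy $0\le\chi\le1$ and $\chi=1$ near $K$. We define

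$$y^*=y_0+\chi(T-x_N),\qquad f=-\Delta y^*+\Theta(y^*-1). \tag{5.8}$$

Then $y^*\in C_c^1(\Omega)\cap W^{2,q}(\Omega)$, $f\in L^q(\Omega)$ and $y^*=S(f)$.

In $O_1$, the function $y^*-1=(1-\chi)x_N+\chi T$ has the sign of $x_N$. Its normal derivative on the hyperplane is $1-\chi+\chi D^{k-1}$. Consequently $\Gamma:=\{y^*=1\}=\{y_0=1\}$ is a smooth compact hypersurface, and

$$\mathcal F=\Gamma,\qquad Z\cap\mathcal F=Z_0=Z^+=Z^-=K. \tag{5.9}$$

For small $t\ne0$, the gradient of $y^*$ does not vanish on $\{y^*=1+t\}$. We introduce the measures

$$\nu_t=\frac{\mathcal H^{N-1}\llcorner\{y^*=1+t\}}{|\nabla y^*|},\qquad\nu=\frac{\mathcal H^{N-1}\llcorner(\Gamma\setminus K)}{|\nabla y^*|}+\mu. \tag{5.10}$$

By (5.2), $\nu(B_s(x))\le Cs^d$. Thus (P4) and the Lax–Milgram theorem show that $-\Delta+\nu:V\to V^*$ is a symmetric isomorphism.

**Lemma 5.2.** *We have $\nu_t\to\nu$ strongly in $V^*$ as $t\to0$, $t\ne0$.*

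*Proof.* By a partition of unity, it suffices to consider test functions $v$ supported near $K$ or near a point of $\Gamma\setminus K$. In the first case, the level sets are the graphs of (5.4). In the second, after a rotation, they are the graphs of a $C^1$ function, again denoted by $X$, with $\partial_tX>0$. In both cases

$$\langle\nu_t,v\rangle=\int v(x',X(x',t))\,\partial_tX(x',t)\,dx'.$$

If we replace $v(x',X(x',t))$ by $v(x',X(x',0))$, the error is at most

$$\|v\|_V\Big(\int|X(x',t)-X(x',0)|\,(\partial_tX(x',t))^2dx'\Big)^{1/2}, \tag{5.11}$$

by Cauchy's inequality along vertical segments. Away from $K$, both $X$ and $\partial_tX$ converge uniformly as $t\to0$, and the assertion follows from the trace theorem.

Near $K$, the estimates (5.6) and (5.7) bound the integral in (5.11) by

$$Cr^{1-\gamma}r^{1-k-\gamma}=Cr^{2-k-2\gamma},$$

which tends to zero by (5.1). It remains to consider the two terms of (5.5) as measures on $O'$. The first lies between $0$ and $D^{1-k}$ and converges a.e. to $D^{1-k}$. Its ratio to $D^{1-k}$ therefore tends to $1$ in $L^2(O',D^{1-k}dx')$. By (5.2) and (P4), this term converges to $D^{1-k}dx'$ in $H^{-1}(\mathbb R^N)$. The second term converges to $\mu$ in $H^{-1}(\mathbb R^N)$, because $\int\Psi=1$, $\mu\in H^{-1}(\mathbb R^N)$, and translations are continuous in this space. □

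**Lemma 5.3.** *Let $\Lambda:\mathbb R\times[-M,M]\to\mathbb R$ be bounded and Borel measurable. Suppose that $\Lambda(s,\cdot)$ is Lipschitz uniformly in $s$ and vanishes for large $|s|$. Along a sequence $t\downarrow0$, let $z_t\to z$ and $v_t\to v$ weakly in $V$, with $|z_t|\le M$ and $|v_t|\le C$. Then*

$$\frac1t\int_\Omega\Lambda\Big(\frac{y^*-1}t,z_t\Big)v_t\,dx\to\int v\Big(\int_{\mathbb R}\Lambda(s,z)\,ds\Big)d\nu.$$

*Proof.* Since $\Gamma$ is a null set, the coarea formula shows that the left-hand side equals $\int\langle\nu_{ts},\Lambda(s,z_t)v_t\rangle\,ds$, taken over a fixed bounded interval. The functions $\Lambda(s,z_t)v_t$ are bounded in $V$ uniformly in $s$ and $t$. For each $s$ they converge weakly to $\Lambda(s,z)v$. The assertion follows from Lemma 5.2 and dominated convergence. □

**Theorem 5.4.** *Let $N\ge2$, $2\le q<\infty$ and $N-2<d<d_q$. Let $\mu$ be a $d$-regular measure whose support $K\subset\Omega$ lies in a hyperplane. Take $\beta=\Theta(\cdot-1)$, and let $y^*,f,\nu$ be given by (5.8) and (5.10), so that (5.9) holds. Put*

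$$U=L^q(\Omega),\quad Bu=u,\quad y_d=y^*-1,\quad g(y)=\tfrac12\|y-y_d\|_H^2,\quad p=(-\Delta+\nu)^{-1}1.$$

(i) *The mapping $S:L^q(\Omega)\to H$ is Fréchet differentiable at $f$, with $S'(f)=(-\Delta+\nu)^{-1}$.*

(ii) *We have $p>0$ $\mathcal H^d$-a.e. on $K$, and $\mathcal H^d(K)>0$.*

(iii) *Let $h(u)=\frac12\|u\|_H^2$ if $0\le u\le1$ a.e., and $h(u)=+\infty$ otherwise. Then $u=0$ is the only optimal control, both for (OP) and for the problems with $\beta$ replaced by $\beta_\varepsilon$, $0<\varepsilon<1$. The adjoint states of these problems converge weakly in $V$ to $p$, and $(p,p\nu)$ is a limiting multiplier.*

(iv) *There is a convex $h\in C^1(U)$ satisfying H($h$) for which $(y^*,0)$ is the only optimal pair and $(p,p\nu)$ is the only solution of (1.3). It is a limiting multiplier.*

*Proof.* (i) Fix $e\in L^\infty(\Omega)$. For $t>0$, let $z_t=(S(f+te)-y^*)/t$, and let $\lambda_t$ be the phase function of $S(f+te)$. Then

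$$-\Delta z_t+\frac{\lambda_t-\lambda}t=e.$$

Since $(\lambda_t-\lambda)z_t\ge0$, the functions $z_t$ are bounded in $V$ and satisfy $|z_t|\le(-\Delta)^{-1}|e|\le M$. Let $z$ be a weak limit along a sequence $t\to0$. With $s=(y^*-1)/t$, we have $\lambda=\Theta(s)$ and, for every $\delta>0$,

$$\Theta_\delta(s+z_t-\delta)\le\lambda_t\le\Theta_\delta(s+z_t+\delta).$$

Apply Lemma 5.3 to $\Lambda(s,a)=\Theta_\delta(s+a\pm\delta)-\Theta(s)$, whose integral in $s$ is $a\pm\delta$. For $0\le v\in C_c^\infty(\Omega)$ we get

$$\int(z-\delta)v\,d\nu\le\langle e+\Delta z,v\rangle\le\int(z+\delta)v\,d\nu.$$

Hence $z=(-\Delta+\nu)^{-1}e$, and the whole family $z_t$ converges to $z$ in $H$.

The mappings $e\mapsto z_t$ are uniformly Lipschitz from $V^*$ to $H$ and converge on a dense subset. They therefore converge uniformly on relatively compact subsets of $V^*$. The unit ball of $L^q(\Omega)$ is such a set, which proves (i).

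(ii) Testing the equation for $p$ with its negative part gives $p\ge0$. We use the logarithmic estimate from the proof of the strong maximum principle in [20]. Let $v\in C_c^\infty(\Omega)$ equal $1$ near $K$, and put $\ell=\log(p+\delta)$ with $0<\delta\le1$. Testing with $v^2/(p+\delta)$ and using Young's inequality, we obtain

$$\frac12\int_\Omega v^2|\nabla\ell|^2dx+\int_\Omega\frac{v^2}{p+\delta}\,dx\le2\int_\Omega|\nabla v|^2dx+\int v^2d\nu.$$

Since $\ell^2\le C/(p+\delta)+p^2$, the functions $v\ell$ are bounded in $V$ independently of $\delta$. By (P4), $\int\ell^2d\mu\le C$. Letting $\delta\to0$ shows that $\mu(\{p=0\})=0$. As $\mu$ is comparable to $\mathcal H^d\llcorner K$, (ii) follows.

(iii) Let $y_\varepsilon$ be the regularized state for $u=0$. Put $z_\varepsilon=(y_\varepsilon-y^*)/\varepsilon$ and $s=(y^*-1)/\varepsilon$. Then

$$-\Delta z_\varepsilon+\frac{\Theta_1(s+z_\varepsilon)-\Theta(s)}\varepsilon=0. \tag{5.12}$$

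The numerator is nonnegative where $z_\varepsilon>1$ and nonpositive where $z_\varepsilon<-1$. Testing with $(z_\varepsilon-1)^+$ and $(-z_\varepsilon-1)^+$ gives $|z_\varepsilon|\le1$. The numerator therefore vanishes for $|s|>2$. Testing with $z_\varepsilon$ and using the coarea formula and Lemma 5.2, we find

$$\|z_\varepsilon\|_V^2\le\varepsilon^{-1}\big|\{|y^*-1|\le2\varepsilon\}\big|\le C.$$

Both $y^*$ and $y_\varepsilon$ lie above $y_d$. Since $\beta$ and $\beta_\varepsilon$ are monotone, a control $u\ge0$ can only raise the state, and hence the tracking term. Thus $u=0$ is the only optimal control in each problem. The regularized adjoint equation is

$$-\Delta p_\varepsilon+\varepsilon^{-1}\rho(s+z_\varepsilon)p_\varepsilon=1+\varepsilon z_\varepsilon.$$

Its solutions are bounded in $V$ and satisfy $0\le p_\varepsilon\le2(-\Delta)^{-1}1$. Along a subsequence, $z_\varepsilon$ and $p_\varepsilon$ converge weakly in $V$. Apply Lemma 5.3 with $\Lambda(s,a)=\rho(s+a)$ and $v_\varepsilon=vp_\varepsilon$, where $v\in C_c^\infty(\Omega)$. Since $\int\rho=1$, the limit $\tilde p$ satisfies $-\Delta\tilde p+\tilde p\nu=1$. Hence $\tilde p=p$, and the whole family converges. Finally, $p\ge0$ implies $-p\in\partial h(0)$. All requirements of Definition 3.1 are met.

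(iv) This follows from (i) and Lemma 4.4 with $w=1$. □

**Remark 5.5.** *For the square integrable loads used in [5, Section 5], the smallest exponent for which (4.1) holds for all data is therefore $N-4/3$. In the plane, the adjoint state vanishes $\mathcal H^{2/3}$-a.e. on the critical part of the free boundary, but it can be positive there on sets of any smaller positive dimension.*

*The quadratic example in Theorem 5.4(iii) has control constraints, while the unconstrained example in (iv) has a cost that is only known to be $C^1$. We do not know whether the exponent can be lowered for the narrower class of unconstrained problems with quadratic cost.*

## References

[1] V. Barbu, Optimal Control of Variational Inequalities, Pitman, Boston, 1984.

[2] D. Tiba, Optimal Control of Nonsmooth Distributed Parameter Systems, Lecture Notes in Mathematics 1459, Springer, Berlin, 1990.

[3] F. Mignot, Contrôle dans les inéquations variationelles elliptiques, J. Funct. Anal., 22 (1976) 130–185.

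[4] F. Mignot, J.-P. Puel, Optimal control in some variational inequalities, SIAM J. Control Optim., 22 (1984) 466–476.

[5] Z. Peng, K. Kunisch, Optimal control of elliptic variational-hemivariational inequalities, J. Optim. Theory Appl., 178 (2018) 1–25. Statement numbers refer to the preprint version.

[6] J.C. De los Reyes, Optimal control of a class of variational inequalities of the second kind, SIAM J. Control Optim., 49 (2011) 1629–1658.

[7] J.C. De los Reyes, C. Meyer, Strong stationarity conditions for a class of optimization problems governed by variational inequalities of the second kind, J. Optim. Theory Appl., 168 (2016) 375–409.

[8] C. Christof, C. Meyer, Sensitivity analysis for a class of $H_0^1$-elliptic variational inequalities of the second kind, Set-Valued Var. Anal., 27 (2019) 469–502.

[9] C. Christof, Sensitivity Analysis of Elliptic Variational Inequalities of the First and the Second Kind, Dissertation, TU Dortmund, 2018.

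[10] C. Christof, G. Wachsmuth, On the non-polyhedricity of sets with upper and lower bounds in dual spaces, arXiv:1711.02588.

[11] C. Christof, Optimal control of semilinear elliptic partial differential equations with non-Lipschitzian nonlinearities, arXiv:2406.03110.

[12] D. Cioranescu, F. Murat, A strange term coming from nowhere, in: Topics in the Mathematical Modelling of Composite Materials, Birkhäuser, Boston, 1997, 45–93.

[13] A.-T. Rauls, G. Wachsmuth, Generalized derivatives for the solution operator of the obstacle problem, arXiv:1806.05052.

[14] L.C. Evans, R.F. Gariepy, Measure Theory and Fine Properties of Functions, CRC Press, Boca Raton, 1992.

[15] L. Ambrosio, N. Fusco, D. Pallara, Functions of Bounded Variation and Free Discontinuity Problems, Oxford University Press, 2000.

[16] P. Mattila, Geometry of Sets and Measures in Euclidean Spaces, Cambridge University Press, 1995.

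[17] D.R. Adams, L.I. Hedberg, Function Spaces and Potential Theory, Springer, Berlin, 1996.

[18] L. Modica, The gradient theory of phase transitions and the minimal interface criterion, Arch. Ration. Mech. Anal., 98 (1987) 123–142.

[19] E.M. Stein, Singular Integrals and Differentiability Properties of Functions, Princeton University Press, 1970.

[20] H. Brezis, A.C. Ponce, Remarks on the strong maximum principle, Differential Integral Equations, 16 (2003) 1–12.
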